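# An index-guided cutting method for bilevel split pseudomonotone variational inequalities with a compact nonmonotone upper-level term in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bilevel split pseudomonotone variational inequality with countably many fixed point constraints in a Banach space. Its upper level is $\partial f+A+K-\xi$, where $f$ is strongly rotund, $A$ is continuous and monotone, and $K$ is any continuous mapping into a given compact convex set. The upper level need not be monotone, even on the feasible set, and may have many solutions. For continuous lower-level data and a feasible set meeting $\operatorname{dom}f$, we construct iterates that approach one connected set of solutions in norm. They therefore converge strongly whenever the solution set is totally disconnected. If $A+K$ is locally monotone up to a finite-rank term, this is the case for all $\xi$ outside a meagre set. In $\mathbb R^d$ this set lies in countably many Lipschitz images of $\mathbb R^{d-1}$. For $d\ge2$ and infinitely many constraints revealed one at a time, no measurable method can lower that dimension. The choice $A=K=0$ gives the Bregman projection problem of Ceng, Rehman, Ghosh, Yao and Zhao, which we solve without assuming bounded iterates.

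**Keywords and Phrases:** Bilevel split variational inequality, nonmonotone upper level, common fixed point, fixed point index, generic strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H11, 47H05, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:C\to E^*$. The *variational inequality problem* (VIP) asks for $x\in C$ with $\langle Fx,z-x\rangle\ge0$ for all $z\in C$. Its solution set is written $\mathrm{VI}(C,F)$. Many methods for it descend from Korpelevich's extragradient method [14]. Censor, Gibali and Reich [9] introduced the split VIP, and Ceng, Ghosh, Shehu and Yao [7] solved a bilevel version in Hilbert spaces with a strongly monotone upper level.

Let $H$ be a real Hilbert space and $\mathcal T:E\to H$ a bounded linear operator. Given $S:H\to H$ and self-mappings $S_i$ of $C$, put

$$\Xi=\Big\{z\in \mathrm{VI}(C,F)\cap\bigcap_i\mathrm{Fix}(S_i):\ \mathcal Tz\in\mathrm{Fix}(S)\Big\},\qquad G=\mathcal T^*(I-S)\mathcal T.$$

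For $p$-uniformly convex and uniformly smooth $E$, with duality mapping $J^p_E$, Ceng, Rehman, Ghosh, Yao and Zhao [8] considered the problem

$$\text{find }x^*\in\Xi\text{ such that }\langle J_E^px^*-J_E^pu,\,z-x^*\rangle\ge0\quad\forall z\in\Xi. \tag{1.1}$$

Its solution is the Bregman projection $\Pi_\Xi u$ of the anchor $u$.

**Algorithm 1.1** (Outline of [8, Algorithm 3.1]).

**Step 1.** Form an inertial point from the last two iterates.

**Step 2.** Use a line search and a Bregman projection onto a separating set, first for $G$ and then for $F$.

**Step 3.** Apply one of the $S_i$, average with $u$ in the dual space, and project onto $C$.

Theorem 3.1 of [8] states that the iterates converge strongly to $\Pi_\Xi u$ if they are bounded. It assumes, among other things, finitely many uniformly continuous $S_i$, and uniformly continuous pseudomonotone $F$ and $G$ with weakly sequentially lower semicontinuous norms.

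More recently, Uba [22] computed Bregman projections onto solution sets of countable systems. Boţ, Chenchene and Hulett [5] obtained weak convergence for a convex upper level under an Attouch–Czarnecki-type condition. Nonconvex simple bilevel minimization is the subject of [15]. We know of no norm convergence theorem over $\Xi$ for a general upper-level operator without a monotonicity or Minty-type condition.

In this paper we replace (1.1) by the problem of finding $x^*\in\Xi\cap\operatorname{dom}f$ such that

$$f(z)-f(x^*)+\langle Ax^*+Kx^*-\xi,\,z-x^*\rangle\ge0\quad\forall z\in\Xi. \tag{1.2}$$

Here $f$ is strongly rotund, $A$ is continuous and monotone, and $K$ is continuous with values in a given compact convex set. We write $\mathrm{Sol}(\xi)$ for the solution set. When $C\subset\mathbb R^d$ is compact, (1.2) covers every continuous upper-level operator.

The difficulty is that $\Xi$ is known only through outer approximations of unknown accuracy. When there are several solutions, solutions of the approximate problems may jump between them forever. Under conditions (C1)–(C5) of Section 3, we prove the following.

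* Algorithm 3.1 approaches one connected set of solutions, so it converges strongly if $\mathrm{Sol}(\xi)$ is totally disconnected (Theorem 3.1).
* If $A+K$ is locally monotone up to a finite-rank term, the remaining $\xi$ form a meagre set, of dimension at most $d-1$ in $\mathbb R^d$ (Theorem 3.2). Proposition 3.1 shows that this dimension is optimal for measurable methods facing infinitely many constraints.
* If $A=0$, $K$ is the gradient of a concave function and $\mathrm{Sol}(\xi)$ is countable, a method without global search converges strongly (Theorem 3.3).

Several ingredients are borrowed. The inner procedure combines separating hyperplanes [20], switching between objective and constraint steps [1, 18], averaged affine models [17] and retained cuts [21]. Essential components of fixed point sets go back to Kinoshita [13]. Brattka, Le Roux, Miller and Pauly [6] follow nested components of nonzero index for a mapping that can be evaluated to any prescribed accuracy. No such accuracy is available here, and a cumulative marking rule takes its place. Theorem 3.2 uses Minty's parametrization [16] and is in the spirit of Smale [19] and Zajíček [23].

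Section 2 collects the tools, Section 3 contains the algorithms and their analysis, and Section 4 gives examples. Section 5 concludes.

## 2. Preliminaries

A mapping $F:C\to E^*$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. A mapping $S:H\to H$ is *$\tau$-demimetric*, where $\tau<1$, if

$$\langle v-Sv,v-w\rangle\ge\tfrac{1-\tau}{2}\|v-Sv\|^2\quad\forall v\in H,\ w\in\mathrm{Fix}(S).$$

The Bregman distance of a Gâteaux differentiable convex function $b$ is $D_b(z,y)=b(z)-b(y)-\langle\nabla b(y),z-y\rangle$. We write $\iota_C$ for the indicator function of $C$, $|\cdot|$ for a Euclidean norm, and $f_p=\|\cdot\|^p/p$. If $c$ is a continuous affine function, $c'\in E^*$ is its linear part and $c/\max\{1,\|c'\|\}$ is its *normalization*.

Following Borwein and Lewis [4], but requiring (b) for all linear perturbations, we call a proper lower semicontinuous convex function $f$ *strongly rotund* if:

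(a) $f$ is strictly convex on $\operatorname{dom}f$;

(b) the sublevel sets of $f-\zeta$ are weakly compact for each $\zeta\in E^*$;

(c) $x_n\rightharpoonup x$ and $f(x_n)\to f(x)<\infty$ imply $x_n\to x$.

For example, $f_p+\iota_C$ is strongly rotund when $p>1$ and $E$ is uniformly convex. In this section $f$ is strongly rotund, and $L$ is a closed convex set meeting $\operatorname{dom}f$.

**Lemma 2.1.** Let $\hat x\in L\cap\operatorname{dom}f$ and $\zeta\in E^*$. Suppose that $\varphi(y)=f(y)-f(\hat x)-\langle\zeta,y-\hat x\rangle$ is nonnegative on $L$. Let $Y_n\subset\operatorname{dom}f$ be sets such that $y_j\in Y_{n_j}$, $n_j\to\infty$ and $y_j\rightharpoonup y$ imply $y\in L$. Then for each $\rho>0$ there is $\Lambda>0$ such that, for all large $n$,

$$\|y-\hat x\|\le\rho+\Lambda\varphi(y)\quad\forall y\in Y_n. \tag{2.1}$$

*Proof.* Let $y_j\in Y_{n_j}$, $n_j\to\infty$ and $\limsup\varphi(y_j)\le0$. By (b), every subsequence has a further subsequence with a weak limit $y\in L$. Along it, $0\le\varphi(y)\le\liminf\varphi(y_j)\le0$. Hence $y=\hat x$ by (a), and (c) gives norm convergence. Thus $y_j\to\hat x$ and $\varphi(y_j)\to0$.

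This has two consequences. First, $\liminf_n\inf_{Y_n}\varphi\ge0$. Second, there is $\delta\in(0,1]$ such that, for large $n$, $\varphi(y)\ge\delta$ whenever $y\in Y_n$ and $\|y-\hat x\|>\rho/2$.

Choose $r$ so that $\{\varphi\le1\}$ lies in the open ball of radius $r$ about $\hat x$. Convexity gives $\|y-\hat x\|\le r\varphi(y)$ outside that ball. With $\Lambda=r/\delta$, we obtain $\|y-\hat x\|\le\Lambda\varphi(y)$ whenever $y\in Y_n$ and $\|y-\hat x\|>\rho/2$. The other points of $Y_n$ satisfy (2.1) as soon as $\inf_{Y_n}\varphi\ge-\rho/(2\Lambda)$. ∎

**Lemma 2.2.** Let $A:E\to E^*$ be continuous and monotone. For each $\eta\in E^*$ there is exactly one $x=R_L\eta\in L\cap\operatorname{dom}f$ such that

$$f(z)-f(x)+\langle Ax-\eta,z-x\rangle\ge0\quad\forall z\in L. \tag{2.2}$$

The mapping $R_L$ is norm continuous. If $x=R_L\eta$ and $x'=R_L\eta'$ are distinct, then

$$\langle Ax'-Ax,x'-x\rangle<\langle\eta'-\eta,x'-x\rangle. \tag{2.3}$$

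*Proof.* For $z\in L\cap\operatorname{dom}f$, the set

$$M(z)=\{x\in L: f(x)+\langle Az-\eta,x-z\rangle\le f(z)\}$$

is weakly compact. Suppose that a convex combination $x=\sum\lambda_iz_i$ lies in no $M(z_i)$. Monotonicity gives $f(z_i)<f(x)+\langle Ax-\eta,x-z_i\rangle$, and averaging contradicts the convexity of $f$. Fan's KKM lemma [11] therefore provides a point $x$ in all the sets $M(z)$. Using $x\in M(x+t(z-x))$, dividing by $t$ and letting $t\downarrow0$, we get (2.2).

Let $x,x'$ solve (2.2) for $\eta,\eta'$, and define $\varphi$ with $\hat x=x$ and $\zeta=\eta-Ax$. The inequality for $x'$, tested at $x$, yields

$$\varphi(x')\le\langle\eta'-\eta,x'-x\rangle-\langle Ax'-Ax,x'-x\rangle.$$

By (a), $\varphi(x')>0$ if $x'\ne x$. This proves (2.3) and uniqueness. Lemma 2.1 with $Y_n=L\cap\operatorname{dom}f$ gives $\|x'-x\|\le\rho+\Lambda\|\eta'-\eta\|\,\|x'-x\|$, which proves continuity. ∎

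In particular, the minimizer $\Pi_f\zeta$ of $f-\zeta$ depends continuously on $\zeta$. The conjugate $f^*$ is finite, convex and lower semicontinuous on $E^*$, hence continuous. In the setting of [8], with $f=f_p+\iota_C$, we have $\Pi_f=\Pi_C\circ(J_E^p)^{-1}$.

**Lemma 2.3** (See [2, Section 11]). Let $\Sigma$ be a nonempty compact convex subset of a Banach space and $g:\Sigma\to\Sigma$ continuous. For each relatively open $U\subset\Sigma$ whose relative boundary $\partial U$ contains no fixed point of $g$, there is an integer $\operatorname{ind}(g,U)$ with these properties.

(i) $\operatorname{ind}(g,\Sigma)=1$.

(ii) If disjoint relatively open sets $U_1,\dots,U_r\subset U$ contain all fixed points of $g$ in $\overline U$, then $\operatorname{ind}(g,U)=\sum_j\operatorname{ind}(g,U_j)$.

(iii) The index is constant along homotopies in $\Sigma$ that have no fixed point on $\partial U$.

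**Lemma 2.4** (See [10, Chapter 3]). A Lipschitz mapping from a subset of $\mathbb R^m$ to $\mathbb R^m$ has a Lipschitz extension $\omega$ to $\mathbb R^m$. For almost every $t$, the fibre $\omega^{-1}(t)$ is at most countable.

## 3. Main results

Throughout this section $E$ is a real Banach space, and the following conditions hold.

**(C1)** $f$ is strongly rotund and $C=\overline{\operatorname{dom}f}$. The mapping $A:E\to E^*$ is continuous and monotone. The mapping $K:C\to\Sigma$ is continuous, where $\Sigma\subset E^*$ is a given norm compact convex set.

**(C2)** $F:C\to E^*$ is continuous and pseudomonotone.

**(C3)** $S$ is $\tau$-demimetric and $G$ is continuous on $C$.

**(C4)** $S_1,S_2,\dots$ is a finite or infinite family of continuous self-mappings of $C$. They satisfy $D_b(z,S_iy)\le D_b(z,y)$ for $y\in C$ and $z\in\mathrm{Fix}(S_i)$, where $b:E\to\mathbb R$ is continuous, strictly convex and Gâteaux differentiable.

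**(C5)** $\Xi\cap\operatorname{dom}f\ne\emptyset$.

We attach two kinds of affine functions, called *cuts*, to a point $y\in C$.

For $B\in\{F,G\}$ and $j\in\mathbb N$, let $\bar y=\Pi_f(-jBy)$ and $\gamma=\langle By,y-\bar y\rangle$. If $\gamma\le0$, the cut is $0$. Otherwise take the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ for which $\tilde y=y-\theta(y-\bar y)$ satisfies $\langle B\tilde y,y-\bar y\rangle\ge\gamma/2$. Such a $\theta$ exists by continuity, and the cut is

$$z\mapsto\langle B\tilde y,z-\tilde y\rangle.$$

For $S_i$, the cut is $z\mapsto D_b(z,S_iy)-D_b(z,y)$.

Let $\mathcal C_k(y)$ be the finite set of normalized cuts with $i,j\le k$. Fix $x_0\in\operatorname{dom}f$ and positive numbers $\epsilon_k\to0$. For a continuous affine function $\ell$, put

$$y(\ell)=\Pi_f(-\ell'),\qquad d(\ell)=\min(f+\ell).$$

The following procedure uses a finite list $\mathcal H_k$ of normalized affine functions, with $\mathcal H_1=\emptyset$.

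**Procedure $\mathcal P(k,\eta)$.** For $y\in\operatorname{dom}f$ write $\ell_y(z)=\langle Ay-\eta,z-y\rangle-f(y)$. Start with $\ell\equiv-k$, $h\equiv0$ and $x=x_0$, and repeat the following.

(P1) Set $y=y(\ell)$. If $d(\ell)\ge-\epsilon_k$, return $x$ and $h$.

(P2) If some $c\in\mathcal C_k(y)\cup\mathcal H_k$ has $c(y)>\epsilon_k$, set $\Delta=c$ (a *cutting step*). Otherwise set $\Delta=\ell_y-\ell$ (an *averaging step*).

(P3) Take the largest $t\in\{\frac12,\frac14,\dots\}$ with $\Delta(y(\ell+t\Delta))\ge\Delta(y)/2$, and replace $\ell$ by $\ell+t\Delta$. In a cutting step, replace $h$ by $h+tc$. In an averaging step, replace $h$ by $(1-t)h$ and $x$ by $(1-t)x+ty$.

The list $\mathcal H_{k+1}$ consists of $\mathcal H_k$ and the normalizations of all functions $h$ returned at stage $k$.

**Algorithm 3.1.**

**Initialization:** For each $s\ge1$, choose a finite set $N_s\subset\Sigma$ such that the *cells of level $s$*,

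$$\{v\in\Sigma:\|v-q\|<2^{-s}\},\qquad q\in N_s,$$

cover $\Sigma$. Fix a dense sequence in $\Sigma$, and order disjoint nonempty relatively open sets by the first term they contain. Initially no cell is marked.

**Iterative steps:** For $k=1,2,\dots$, compute $x_k$ as follows.

**Step 1.** For each $q\in N_k$, run $\mathcal P(k,\xi-q)$ and call the returned point $x_k(q)$.

**Step 2.** Define $g_k:\Sigma\to\Sigma$ by $g_k(v)=\sum_{q\in N_k}\lambda_q(v)Kx_k(q)$. The weights $\lambda_q(v)$ sum to one and are proportional to $\max\{0,2^{-k}-\|v-q\|\}$.

**Step 3.** For each $s\le k$, mark every cell of level $s$ that contains some $q\in N_k$ with $\|q-Kx_k(q)\|<2^{-s}$. Marks are never erased. Let $W_{s,k}$ consist of the points that lie in a marked cell of each of the levels $1,\dots,s$.

**Step 4.** Put $U_0=\Sigma$. For $s=1,\dots,k$, let $U_s$ be the first connected component of $W_{s,k}$ that lies in $U_{s-1}$ and for which $\operatorname{ind}(g_k,U_s)$ is defined and nonzero. Stop early if there is none. Choose $q_k\in N_k$ whose cell of level $k$ meets the last set obtained, and put $x_k=x_k(q_k)$.

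We first analyse the cuts and the procedure.

**Lemma 3.1.** Every cut is nonpositive on $\Xi$. If $y_n\to x$ in $C$, $k_n\to\infty$ and

$$\limsup_{n\to\infty}\ \max_{c\in\mathcal C_{k_n}(y_n)}c(y_n)\le0,$$

then $x\in\Xi$. The set $\Xi$ is closed and convex.

*Proof.* Let $z\in\Xi$ and $w\in C$. Pseudomonotonicity gives $\langle Fw,w-z\rangle\ge0$, and (C3) gives

$$\langle Gw,w-z\rangle\ge\tfrac{1-\tau}2\|(I-S)\mathcal Tw\|^2. \tag{3.1}$$

Together with (C4), these inequalities prove the first assertion.

For the second, fix $B$ and $j$, and add a subscript $n$ to the quantities defining the cut at $y_n$. Then $\bar y_n\to\bar x:=\Pi_f(-jBx)$ and $\gamma_n\to\gamma:=\langle Bx,x-\bar x\rangle$.

Suppose that $\gamma>0$. The points $\tilde y_n$ lie in a compact subset of $C$, so $\{B\tilde y_n\}$ is bounded. Before normalization, the cut has value at least $\theta_n\gamma_n/2$ at $y_n$. Hence $\theta_n\to0$. For large $n$ the trial value $2\theta_n$ was rejected, that is,

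$$\langle B(y_n-2\theta_n(y_n-\bar y_n)),y_n-\bar y_n\rangle<\gamma_n/2.$$

In the limit $\gamma\le\gamma/2$, a contradiction.

Thus $\gamma\le0$, and the definition of $\bar x$ gives

$$\langle Bx,x-z\rangle\le\langle Bx,\bar x-z\rangle\le\frac{f(z)-\min f}{j}\quad\forall z\in\operatorname{dom}f.$$

Letting $j\to\infty$ and using the density of $\operatorname{dom}f$ in $C$, we get $x\in\mathrm{VI}(C,F)\cap\mathrm{VI}(C,G)$. Then (3.1) with $w=x$ shows that $\mathcal Tx\in\mathrm{Fix}(S)$.

The gradient $\nabla b$ is locally bounded and norm-to-weak\* continuous. So the normalizing factors of the cuts for $S_i$ stay bounded, and $D_b(x,S_ix)=\lim D_b(y_n,S_iy_n)=0$. Strict convexity gives $S_ix=x$. Hence $x\in\Xi$.

Applying the second assertion to constant sequences, we see that $\Xi$ is the set of points of $C$ at which all cuts are nonpositive. It is therefore closed and convex. ∎

At every moment of a run of $\mathcal P(k,\eta)$,

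$$\ell=-kw_0+\sum_{i\ge1}w_i\ell_{y_i}+h,\qquad x=w_0x_0+\sum_{i\ge1}w_iy_i. \tag{3.2}$$

Here the $y_i$ are the points of the averaging steps taken so far, and $w_0,w_1,\dots$ are nonnegative weights with sum one. The function $h$ is a nonnegative combination of cuts and members of $\mathcal H_k$. By Lemma 3.1 and induction on $k$, both $h$ and all members of $\mathcal H_k$ are nonpositive on $\Xi$.

**Lemma 3.2.** The procedure $\mathcal P(k,\eta)$ is well defined and stops after finitely many steps.

*Proof.* In an averaging step, $\Delta(y)=-d(\ell)$. So $\Delta(y)>\epsilon_k$ in both kinds of step, and $t$ exists by continuity of $\Pi_f$. With $y_+=y(\ell+t\Delta)$,

$$d(\ell+t\Delta)=f(y_+)+\ell(y_+)+t\Delta(y_+)\ge d(\ell)+t\epsilon_k/2.$$

Suppose that the run is infinite, and index its data by the step number $n$. Since $d(\ell_n)<0$, we get $\sum t_n<\infty$. Hence $\beta=\prod(1-t_n)>0$.

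Fix $z\in\Xi\cap\operatorname{dom}f$. By monotonicity of $A$ and continuity of $A$ and $f^*$, there are $r,M>0$ such that, for $\|e\|\le r$ and $y\in\operatorname{dom}f$,

$$\begin{aligned}\ell_y(z)+\langle Ay-\eta,e\rangle&\le\langle A(z+e)-\eta,z+e-y\rangle-f(y)\\&\le\langle A(z+e)-\eta,z+e\rangle+f^*(\eta-A(z+e))\le M.\end{aligned}$$

Thus $\ell_y(z)\le M-r\|Ay-\eta\|$, and (3.2) gives

$$\min f-k\le d(\ell_n)\le f(z)+M-r\sum_{i\ge1}w_i\|Ay_i-\eta\|.$$

So the last sum is bounded independently of $n$. Since $\|h_n'\|\le\sum_jt_j$, the sequence $\{\ell_n'\}$ is bounded. A point introduced with step size $t$ always has weight at least $\beta t$. Hence $\sum t_n\|Ay(\ell_n)-\eta\|$, taken over the averaging steps, is finite. Cuts are normalized, so altogether $\sum t_n\|\Delta_n'\|<\infty$.

Consequently $\{\ell_n'\}$ converges in norm. The points $y(\ell_n)$ and $y(\ell_n+2t_n\Delta_n)$ have a common limit, and $\{\Delta_n'\}$ is bounded because $A$ is continuous. For large $n$ the trial value $2t_n$ was rejected, so

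$$\epsilon_k/2<\Delta_n(y(\ell_n))-\Delta_n(y(\ell_n+2t_n\Delta_n))\to0.$$

This is a contradiction. ∎

From now on $R=R_\Xi$.

**Lemma 3.3.** Suppose that the procedure is run finitely many times at each stage. Let $k_n\to\infty$, and let $x^n$ be returned by a run $\mathcal P(k_n,\eta_n)$, where $\eta_n\to\eta$. Then $x^n\to R\eta$.

*Proof.* Let

$$L=\Big\{z\in C: c(z)\le0\text{ for all }c\in\bigcup_k\mathcal H_k\Big\}\supset\Xi,$$

and put $\hat x=R_L\eta$. Define $\varphi$ with $\zeta=\eta-A\hat x$. Let $Y_n$ be the set of averaging points of the $n$th run. Each fixed $c\in\bigcup_k\mathcal H_k$ satisfies $c\le\epsilon_{k_n}$ on $Y_n$ for large $n$. So Lemma 2.1 applies.

Use (3.2) at the end of the $n$th run, and put $a_n=\sum_{i\ge1}w_i\|y_i-\hat x\|$. The returned function $h$ satisfies $h(\hat x)\le0$. Monotonicity gives

$$\ell_y(\hat x)\le-f(\hat x)-\varphi(y)+\|\eta_n-\eta\|\,\|y-\hat x\|.$$

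Since $-\epsilon_{k_n}\le d(\ell)\le f(\hat x)+\ell(\hat x)$, it follows that

$$(k_n-f(\hat x))w_0+\sum_{i\ge1}w_i\varphi(y_i)\le\epsilon_{k_n}+\|\eta_n-\eta\|a_n. \tag{3.3}$$

For large $n$, (2.1) and (3.3) give

$$a_n\le\rho+\Lambda(\epsilon_{k_n}+\|\eta_n-\eta\|a_n).$$

As $\rho$ is arbitrary, $a_n\to0$. The function $\varphi$ is bounded below, so (3.3) also gives $w_0\to0$. Hence $x^n\to\hat x$.

Moreover, for large $n$ some $y^n\in Y_n$ satisfies $\|y^n-\hat x\|\le a_n/(1-w_0)\to0$. All members of $\mathcal C_{k_n}(y^n)$ are at most $\epsilon_{k_n}$ at $y^n$. By Lemma 3.1, $\hat x\in\Xi$. Since $\Xi\subset L$, we conclude that $\hat x=R\eta$. ∎

We can now prove the main theorem.

**Theorem 3.1.** Assume (C1)–(C5), and let $\xi\in E^*$. Then $\mathrm{Sol}(\xi)$ is nonempty and compact. There is a compact connected set $Z\subset\mathrm{Sol}(\xi)$ such that the sequence of Algorithm 3.1 satisfies $\operatorname{dist}(x_k,Z)\to0$. In particular, if $\mathrm{Sol}(\xi)$ is totally disconnected, then $\{x_k\}$ converges strongly to a solution of (1.2).

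*Proof.* A point $x$ solves (1.2) exactly when $x=R(\xi-Kx)$. Define the continuous mapping

$$g:\Sigma\to\Sigma,\qquad g(v)=KR(\xi-v).$$

Then $v\mapsto R(\xi-v)$ maps $\mathrm{Fix}(g)$ onto $\mathrm{Sol}(\xi)$. By Schauder's theorem, $\mathrm{Sol}(\xi)$ is nonempty and compact. We divide the rest of the proof into four claims.

**Claim 1.** *We have*

$$\max_{q\in N_k}\|x_k(q)-R(\xi-q)\|\to0,\qquad\delta_k:=\max_{q\in N_k}\|Kx_k(q)-g(q)\|\to0,$$

*and $g_k\to g$ uniformly.*

If either limit failed, compactness of $\Sigma$ would give a convergent sequence of nodes along which it fails. This contradicts Lemma 3.3 and the continuity of $R$ and $K$. Also,

$$\|g_k(v)-g(v)\|\le\delta_k+\sup\{\|g(q)-g(v)\|:q\in\Sigma,\ \|q-v\|<2^{-k}\},$$

and $g$ is uniformly continuous.

**Claim 2.** *For each $s$, the set $W_{s,k}$ equals a fixed set $W_s$ for large $k$. Moreover,*

$$\bigcap_s\overline{W_s}\subset\mathrm{Fix}(g)\subset\bigcap_sW_s.$$

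Each level has finitely many cells and marks are permanent, so $W_{s,k}$ is eventually constant.

Let $g(v)=v$, and choose $q^k\in N_k$ with $q^k\to v$. By Claim 1, $\|q^k-Kx_k(q^k)\|\to0$. Cells are relatively open, so every cell containing $v$ is eventually marked. Thus $v\in W_s$ for all $s$.

If $v\in\overline{W_s}$, then $v$ is within $2^{1-s}$ of a node $q$ that caused a mark of level $s$. This node satisfies

$$\|q-g(q)\|\le2^{-s}+\sup_{k\ge s}\delta_k.$$

If this holds for every $s$, continuity gives $g(v)=v$.

**Claim 3.** *For each $s$ and all large $k$, Step 4 reaches level $s$ and selects a set $U_s^*$ that does not depend on $k$.*

The set $W_s$ is a finite union of relatively open convex sets. It therefore has finitely many components. Each component $U$ is relatively open, and $\partial U\cap W_s=\emptyset$. By Claim 2 and compactness, $\|v-g(v)\|$ is bounded away from zero on $\partial U$. By Claim 1 and the linear homotopy between $g$ and $g_k$,

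$$\operatorname{ind}(g_k,U)=\operatorname{ind}(g,U)\quad\text{for all large }k. \tag{3.4}$$

We argue by induction, starting from $U_0^*=\Sigma$, which has index one. Suppose that $U^*_{s-1}$ is eventually selected and $\operatorname{ind}(g,U_{s-1}^*)\ne0$. Each component of $W_s$ is contained in $U_{s-1}^*$ or is disjoint from it. By Claim 2, those contained in it cover all fixed points of $g$ in $\overline{U_{s-1}^*}$. By additivity, one of them has nonzero index for $g$. Let $U_s^*$ be the first such component. By (3.4), it is selected for all large $k$.

**Claim 4.** *The iterates approach a connected set of solutions.*

The sets $\overline{U_s^*}$ are nonempty, compact, connected and decreasing. Their intersection $Y$ is therefore nonempty, compact and connected, and $Y\subset\mathrm{Fix}(g)$ by Claim 2.

For fixed $s$ and large $k$, Claim 3 gives $\operatorname{dist}(q_k,U_s^*)<2^{-k}$. So every cluster point of $\{q_k\}$ lies in $Y$. Put $Z=R(\xi-Y)$, a compact connected subset of $\mathrm{Sol}(\xi)$. Claim 1 and the compactness of $\Sigma$ give $\operatorname{dist}(x_k,Z)\to0$.

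If $\mathrm{Sol}(\xi)$ is totally disconnected, then $Z$ is a single point. ∎

We next show that total disconnectedness is the typical case under the following condition.

**(G)** Each point of $C$ has a relatively open neighbourhood $V\subset C$ and a bounded linear operator $P:E\to\mathbb R^m$, for some $m\ge1$, such that

$$\langle(A+K)y-(A+K)z,\,y-z\rangle\ge-|P(y-z)|^2\quad\forall y,z\in V. \tag{3.5}$$

Let $\mathcal E$ be the set of $\xi\in E^*$ for which $\mathrm{Sol}(\xi)$ is not totally disconnected.

**Theorem 3.2.** Assume (C1)–(C5) and (G).

(i) Each $\xi_0\in E^*$ has a neighbourhood $O$ and a bounded linear operator $P:E\to\mathbb R^m$ with the following properties for every $\xi\in E^*$.

* The set $\{t\in\mathbb R^m:\xi+P^*t\in O\cap\mathcal E\}$ is covered by countably many Lipschitz images of $\mathbb R^{m-1}$.
* For almost every $t$ with $\xi+P^*t\in O$, the set $\mathrm{Sol}(\xi+P^*t)$ is at most countable.

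If (3.5) holds with $V=C$, one can use that $P$ and $O=E^*$.

(ii) The set $\mathcal E$ is meagre. Hence Algorithm 3.1 converges strongly for a residual set of $\xi$.

(iii) If $E=\mathbb R^d$, then $\mathcal E$ is covered by countably many Lipschitz images of $\mathbb R^{d-1}$, and $\mathrm{Sol}(\xi)$ is at most countable for almost every $\xi$.

*Proof.* Let $\xi_n\to\xi_0$ and $x^n\in\mathrm{Sol}(\xi_n)$. A subsequence of $\{Kx^n\}$ converges. The equation $x^n=R(\xi_n-Kx^n)$ then shows that the corresponding subsequence of $\{x^n\}$ converges to a point of $\mathrm{Sol}(\xi_0)$.

(i) Cover $\mathrm{Sol}(\xi_0)$ by finitely many sets $V_1,\dots,V_r$ from (G), with operators $P_1,\dots,P_r$, and put $P=(P_1,\dots,P_r)$. By the preceding observation, $\mathrm{Sol}(\xi')\subset\bigcup_iV_i$ for all $\xi'$ in a neighbourhood $O$ of $\xi_0$. In the global case, take $V_1=C$ and $O=E^*$.

Fix $\xi$, and define

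$$\mathcal G_i=\{(t,x):x\in V_i\cap\mathrm{Sol}(\xi+P^*t)\},\qquad\pi(t,x)=t+2Px.$$

Let $(t,x),(t',x')\in\mathcal G_i$. Apply (2.3) with $\eta=\xi+P^*t-Kx$ and $\eta'=\xi+P^*t'-Kx'$. Together with (3.5), it gives

$$\langle t'-t,P(x'-x)\rangle+|P(x'-x)|^2\ge0,$$

with strict inequality if $x'\ne x$. Expanding the square, we find

$$|\pi(t',x')-\pi(t,x)|^2\ge|t'-t|^2,$$

again with strict inequality if $x'\ne x$. Thus $\pi$ is injective on $\mathcal G_i$. By Lemma 2.4, there is a Lipschitz mapping $\omega_i:\mathbb R^m\to\mathbb R^m$ such that

$$t=\omega_i(\pi(t,x))\quad\forall(t,x)\in\mathcal G_i.$$

Countability for almost every $t$ now follows from Lemma 2.4.

Suppose that $\xi+P^*t\in O$ and that $\mathrm{Sol}(\xi+P^*t)$ contains a connected set $Z$ with more than one point. The set $Z$ has no isolated points, and $\pi(t,\cdot)$ is continuous and locally injective on it. So $\pi(t,Z)$ is connected and has more than one point. It therefore meets a hyperplane $X$ on which one coordinate has a fixed rational value. Hence $t\in\omega_i(X)$ for some $i$. There are only countably many pairs $(i,X)$.

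(ii) Let $\mathcal E_n$ consist of those $\xi$ for which $\mathrm{Sol}(\xi)$ contains a compact connected set of diameter at least $1/n$. Then $\mathcal E=\bigcup_n\mathcal E_n$.

Let $\xi_j\in\mathcal E_n$ and $\xi_j\to\xi$. The corresponding connected sets lie in the compact set $R(\{\xi,\xi_1,\xi_2,\dots\}-\Sigma)$. A subsequence converges in the Hausdorff metric. Its limit is connected, has diameter at least $1/n$, and lies in $\mathrm{Sol}(\xi)$. So $\mathcal E_n$ is closed. It has empty interior by (i), because Lipschitz images of $\mathbb R^{m-1}$ are null in $\mathbb R^m$.

(iii) In the proof of (i), replace $P$ by $\lambda I$ with $\lambda>\|P\|$. Then cover $\mathbb R^d$ by countably many of the neighbourhoods $O$. ∎

**Remark 3.1.** Condition (G) clearly holds if $\dim E<\infty$ and $K$ is locally Lipschitz. It also holds if $K=P^*\circ\kappa\circ P$, where $P:E\to\mathbb R^m$ is bounded and linear and $\kappa$ is locally Lipschitz.

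A third case is that $A$ is $\mu$-strongly monotone and $K$ is the restriction of a $C^1$ mapping with compact derivatives. To see this, fix $x\in C$ and put $\varepsilon=\mu/3$. The adjoint of $K'(x)$ is compact, so there is a bounded linear $P_0:E\to\mathbb R^m$ with $\|K'(x)e\|\le\varepsilon\|e\|+|P_0e|$ for all $e$. For $y,z$ near $x$ and $e=y-z$,

$$\langle Ky-Kz,e\rangle\ge-2\varepsilon\|e\|^2-|P_0e|\,\|e\|\ge-\mu\|e\|^2-\frac{|P_0e|^2}{4\varepsilon}.$$

This gives (3.5).

When the finite part of $f$ is differentiable, (1.2) is equivalent to the VIP in which that part is replaced by its gradient. This gives the following two corollaries.

**Corollary 3.1.** Let $E$ be uniformly convex and uniformly smooth, and let $p>1$. Assume (C2)–(C4) and $\Xi\ne\emptyset$. Run Algorithm 3.1 with $f=f_p+\iota_C$, $A=0$ and $\xi=J_E^pu$.

(i) If $K=0$, then $x_k\to\Pi_\Xi u$ for every $u\in E$.

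(ii) If $K$ satisfies (C1) and (G), then for all $u$ outside a meagre subset of $E$, the sequence converges strongly to a point $x^*\in\Xi$ with

$$\langle J_E^px^*+Kx^*-J_E^pu,\,z-x^*\rangle\ge0\quad\forall z\in\Xi.$$

*Proof.* Apply Theorems 3.1 and 3.2, noting that $J_E^p$ is a homeomorphism of $E$ onto $E^*$. ∎

Part (i) covers the setting of [8, Theorem 3.1]. It needs no boundedness of the iterates, uniform continuity, demiclosedness or weak semicontinuity, and $G$ need not be pseudomonotone. Here one can take $\Sigma=\{0\}$, and each stage is then a single run of $\mathcal P$.

**Corollary 3.2.** Let $C\subset\mathbb R^d$ be compact and convex, and let $\Gamma:C\to\mathbb R^d$ be any Lipschitz mapping. Assume (C2)–(C4) and $\Xi\ne\emptyset$. Run Algorithm 3.1 with $f=f_2+\iota_C$, $A=0$ and $K=\Gamma-I$. For all $\xi$ outside countably many Lipschitz images of $\mathbb R^{d-1}$, the iterates converge to a point of $\mathrm{VI}(\Xi,\Gamma-\xi)$.

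The dimension $d-1$ cannot be lowered, as a standard adversary argument shows.

**Proposition 3.1.** In Corollary 3.2, let $d\ge2$, $C=[-1,1]^d$, $\Gamma=0$, $F=0$, $S=I$ and $b=f_2$. Consider any method whose $k$th iterate depends only on $\xi$ and $S_1,\dots,S_k$. Suppose that this iterate is a measurable function of $\xi$ on $\Xi_0^*:=\{0\}\times(0,1)^{d-1}$. Then there are metric projections $S_1,S_2,\dots$, with $0\in\Xi$, for which the method fails to converge to a solution on a subset of $\Xi_0^*$ of positive $(d-1)$-dimensional measure.

*Proof.* The solutions are the maximizers of $\langle\xi,\cdot\rangle$ on $\Xi$. Put

$$C_r=\{z\in C:z_2\le4^{-r}(1+(-1)^rz_1)\}.$$

The set $C_1\cap\dots\cap C_r$ contains points with $z_1=(-1)^r/2$ and $z_2=\frac32\,4^{-r}$. For $\xi\in\Xi_0^*$, every maximizer on this set maximizes $z_2$, and so satisfies $(-1)^rz_1\ge1/2$.

Suppose that, for every admissible family, the method succeeds almost everywhere on $\Xi_0^*$. Put $k_0=0$. Given $k_0<\dots<k_{r-1}$, define the $r$th family by letting $S_{k_{j-1}+1}$ be the projection onto $C_j$ for $j\le r$, with all other $S_i$ equal to the identity. Choose $k_r>k_{r-1}$ so that the $k_r$th iterate $z$ satisfies $(-1)^rz_1>1/4$ outside a set of measure at most $2^{-r}$.

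Now use the family containing all these projections. Its first $k_r$ members agree with those of the $r$th family. By the Borel–Cantelli lemma, the iterates diverge for almost every $\xi\in\Xi_0^*$. This is a contradiction. ∎

For differences of convex functions, Steps 2–4 can be omitted. The next algorithm is an inexact form of the classical difference-of-convex iteration.

**Algorithm 3.2.** For $k=1,2,\dots$, let $x_k$ be the point returned by $\mathcal P(k,\xi-Kx_{k-1})$.

**Theorem 3.3.** Assume (C1)–(C5) with $A=0$ and $K=\nabla\psi|_C$, where $\psi:E\to\mathbb R$ is continuous, concave and Gâteaux differentiable. If $\mathrm{Sol}(\xi)$ is at most countable, then Algorithm 3.2 converges strongly to a point of $\mathrm{Sol}(\xi)$.

*Proof.* We use a level-crossing argument of the kind familiar from stochastic approximation [3]. Put $Tx=R(\xi-Kx)$. Lemma 3.3 and the compactness of $\Sigma$ give $x_{k+1}-Tx_k\to0$. In particular, $\{x_k\}$ is relatively compact. The function

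$$\Phi(x)=\psi(x)-\langle Kx,x\rangle+\min_{z\in\Xi}\{f(z)+\langle Kx-\xi,z\rangle\}$$

is continuous on $C$, and the minimum is attained only at $Tx$. Testing with $z=Tx$ in $\Phi(Tx)$, and then using concavity, we get

$$\Phi(Tx)\le f(Tx)+\psi(Tx)-\langle\xi,Tx\rangle\le\Phi(x).$$

The first inequality is strict unless $T(Tx)=Tx$. So $\Phi(Tx)=\Phi(x)$ implies $Tx\in\mathrm{Sol}(\xi)$.

Suppose that $\{\Phi(x_k)\}$ diverges. Choose $a\notin\Phi(\mathrm{Sol}(\xi))$ strictly between its lower and upper limits. Infinitely often, $\Phi(x_k)\le a<\Phi(x_{k+1})$. A cluster point $x$ of these $x_k$ satisfies $\Phi(x)\le a\le\Phi(Tx)$. Hence $Tx\in\mathrm{Sol}(\xi)$ and $\Phi(Tx)=a$, a contradiction.

So $\{\Phi(x_k)\}$ converges. Every cluster point of $\{x_k\}$ equals $Tx$ for some cluster point $x$, and $\Phi(Tx)=\Phi(x)$. Thus every cluster point is a solution, and $x_{k+1}-x_k\to0$. The cluster set is therefore connected. Being countable, it is a single point. ∎

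Under (G), Theorem 3.2 supplies the countability hypothesis for almost every perturbation of $\xi$, in the sense stated there.

## 4. Illustrative examples

Let $E=\ell^2$, with unit vectors $e_i$, and let $H=\mathbb R$. In this section subscripts on $z$ and $\xi$ denote coordinates. Put

$$C=\{z:|z_1|\le1,\ |z_2|\le1\},\qquad f=f_2+\iota_C,\qquad A=0,\qquad b=f_2,$$

$$Fz=\frac{z_3-1}{1+\|z\|^2}\,e_3,\qquad\mathcal Tz=z_4,\qquad Sv=\max\{v,1\}.$$

Let $S_i$ replace the coordinate $z_{i+4}$ by $\max\{z_{i+4},2^{-i}\}$. The mapping $F$ is pseudomonotone, being a positive scalar function times a monotone mapping. Conditions (C2)–(C5) hold, with

$$\Xi=\{z\in C:z_3=1,\ z_4\ge1,\ z_{i+4}\ge2^{-i}\ \forall i\}.$$

**Example 4.1.** Let $\xi=0$ and $Kz=(-2z_1-2z_2)e_1+(2z_1-2z_2)e_2$. In the first two coordinates, the upper-level operator $I+K$ is $(-z_1-2z_2,\ 2z_1-z_2)$.

Its second component is positive when $z_1=1$. So no solution has $z_1=1$ and $z_2>-1$. Symmetry under quarter turns excludes the rest of the boundary of the square. The only solution is therefore

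$$x^*=(0,0,1,1,\tfrac12,\tfrac14,\dots),$$

and Algorithm 3.1 converges strongly to it.

For $z=x^*+e_1\in\Xi$, we have $\langle(I+K)z,z-x^*\rangle=-1$. Thus the upper level is not pseudomonotone on $\Xi$ and has no Minty solution there.

**Example 4.2.** For $Kz=-2z_1e_1$, there are at most three solutions for every $\xi$. When $|\xi_1|<1$, their first coordinates are $-1$, $-\xi_1$ and $1$. Both algorithms converge strongly for every $\xi$.

For $Kz=-z_1e_1$, the set $\mathcal E$ is exactly the hyperplane $\xi_1=0$.

## 5. Conclusions

The monotone upper level of [8] can be perturbed by any continuous mapping into a given compact convex set. Under (C1)–(C5), strong convergence is retained whenever the solution set is totally disconnected. Under (G), this holds for a generic anchor.

These results concern new algorithms and make no further claim about the inertial iteration of [8]. The list of stored half-spaces grows. Algorithm 3.1 uses on the order of $2^{km}$ nodes at stage $k$ when $\dim\Sigma=m$, so it is mainly of theoretical interest unless $m$ is small. Exponential cost in $m$ is to be expected, since (1.2) contains Brouwer's fixed point problem [12]. We prove no convergence rate and report no numerical experiments. It remains open whether Theorem 3.2(ii) holds for every Lipschitz $K$ with relatively compact range.
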